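# Farthest insertion has a constant approximation ratio in Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to build a traveling salesman tour is this: "Take a starting tour on a sample of the cities. Repeatedly choose the city *furthest* from those already chosen, and insert it where it lengthens the tour *least*."

If the sample is a single city, the method is called *farthest insertion*. Whether its approximation ratio is bounded has been asked since 1977. The best published upper bound is logarithmic in the number of cities, even in the plane.

For points in a Euclidean space of any dimension, we prove: (1) the approximation ratio of farthest insertion is bounded by an absolute constant; (2) from an arbitrary starting tour, the final length is at most $1+\epsilon$ times the starting length plus $C(\epsilon)$ times the optimum; and (3) both results hold if the chosen city is only furthest up to a fixed factor, with constants that depend on this factor. The constants do not depend on the dimension. They are large, and we do not compute them.

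## 1 Introduction

Let $V$ be a set of $n$ points in $\mathbb R^d$, and write $|pq|$ for the Euclidean distance. A *tour* of a nonempty set $P\subseteq V$ is a directed cycle with node set $P$. The tour of a single point is a loop of length zero. We write $l(T)$ for the length of a tour $T$, $TSP(P)$ for a shortest tour of $P$, and $OPT=l(TSP(V))$.

To *insert* a point $x$ into an edge $(a,b)$ is to replace the edge by $(a,x)$ and $(x,b)$. This increases the length by the *excess*
$$ex(x;a,b)=|ax|+|xb|-|ab|.$$
The subject of this paper is the following algorithm.

**Furthest-point insertion:** Start from a tour $T_S$ of a nonempty set $S\subseteq V$. As long as points remain, choose a point $x$ at the largest distance from the current node set. Insert it into an edge for which the excess is smallest. Ties are broken arbitrarily.

The case $|S|=1$ is the classical *farthest insertion* heuristic. We also allow an approximate choice of $x$.

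**$\lambda$-greedy insertion:** Proceed as above, but choose any point whose distance from the current node set is at least $1/\lambda$ times the largest such distance.

Our starting point is the work of Halldórsson, Iwano, Katoh and Tokuyama [6]. They wanted starting tours for a large circuit board drilling instance, and this led them to the *TSP-remote $K$-set* problem: find $K$ points whose shortest tour is as long as possible. They proved that the first $K$ points of the furthest-point order solve it within a factor of 3. They also suggested that such sets are better starting samples than random ones. Their guarantee concerns the sample alone. The application needs a guarantee for the tour that is grown from the sample.

No constant guarantee was known, even for a sample of one point. Rosenkrantz, Stearns and Lewis [11] showed that every insertion order has ratio at most $\lceil\log_2 n\rceil+1$, and that nearest and cheapest insertion have ratio 2. Farthest insertion does better than these two in experiments [4, 8, 11], but they left open whether its ratio is bounded. Hurkens [7] gave lower bounds of 6.5 for metric instances and 2.43 for planar ones. Azar [1] and Bafna, Kalyanasundaram and Pruhs [3] showed that a bad insertion order can have ratio $\Omega(\log n/\log\log n)$ in the plane. Thus a constant bound has to use the order.

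We show that, for Euclidean distances, the tour $T$ produced by $\lambda$-greedy insertion satisfies
$$l(T)\le(1+\epsilon)\,l(T_S)+C(\lambda,\epsilon)\,OPT .$$
In particular, farthest insertion has a constant ratio, and the constant does not depend on $d$.

The closest earlier work comes from geometric measure theory. The analyst's traveling salesman theorem of Jones [9], Okikiolu [10] and Schul [12] says that a subset of a short curve is nearly collinear at most places and scales. We use this theorem as a tool. For its converse, Jones and Schul build a short *connected set* by a procedure modeled on farthest insertion (see also [5]). That procedure may add extra segments, and it uses the local geometry to decide which segment to replace. The heuristic has neither freedom. It must delete an edge at every step, and the cheapest edge may be a long one that merely passes by. Then nearby points stay unconnected, and later insertions between them are expensive.

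Our proof deals with these two difficulties separately. In Section 4 we show that long edges are, on average, parallel to the point set near their ends. The error is charged to $OPT$ and to a small fraction of the algorithm's own tour. In Section 5 we show that, where the picture is nearly one-dimensional, expensive insertions occur only near sharp turns of the tour, and that sharp turns multiply slowly. Section 6 combines the two facts.

## 2 Approximation results

**Theorem 2.1** *For every $\lambda\ge1$ and $\epsilon>0$ there is a constant $C(\lambda,\epsilon)$ with the following property. Let $V$ be a finite set in a Euclidean space of any dimension, and let $T_S$ be any tour of a nonempty subset $S$. Then every tour $T$ obtained from $T_S$ by $\lambda$-greedy insertion satisfies*
$$l(T)\le(1+\epsilon)\,l(T_S)+C(\lambda,\epsilon)\,OPT .$$

The proof occupies Sections 3–6. We first note its consequences.

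**Corollary 2.2** *For Euclidean distances, the approximation ratio of farthest insertion is bounded by an absolute constant. The same holds for furthest-point insertion from any sample $S$, provided that $l(T_S)\le2\,l(TSP(S))$.*

**Proof** Take $\lambda=\epsilon=1$ and use $l(TSP(S))\le OPT$. □

This covers samples that are exact or approximate remote $K$-sets. The intermediate tours of farthest insertion also track the remote values for all $K$ at once.

**Corollary 2.3** *For Euclidean distances and $2\le K\le n$, let $T^{(K)}$ be the tour of farthest insertion when it has $K$ nodes. Let $R_K$ be the maximum of $l(TSP(Q))$ over the $K$-subsets $Q$ of $V$. Then $R_K/3\le l(T^{(K)})\le C\,R_K$ for an absolute constant $C$.*

**Proof** Let $P$ be the node set of $T^{(K)}$. By [6, Corollary 3.3], $l(TSP(P))\ge R_K/3$, which gives the lower bound. The steps leading to $T^{(K)}$ form a run of farthest insertion on $P$. Hence $l(T^{(K)})\le C\,l(TSP(P))\le C\,R_K$. □

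## 3 Phases and defects

Fix a run of $\lambda$-greedy insertion with final tour $T$. The *cost* $c(x)$ of an inserted point $x$ is the increase in length caused by its insertion.

**Phases:** For an integer $k$, put $\delta_k=2^{-k}$. An insertion belongs to *phase $k$* if, just before it, the largest distance from a point of $V$ to the node set lies in $(\lambda\delta_k,2\lambda\delta_k]$. This distance never increases, so the phases occur in increasing order. A phase may be empty.

Let $X_k\subseteq V\setminus S$ be the set of points inserted in phases up to $k$. Let $T_k$ be the tour of $S\cup X_k$ at the end of phase $k$. The following facts are immediate.

- **(P1)** The points of $X_k$ are at distance more than $\delta_k$ from each other and from $S$.
- **(P2)** Every point of $V$ is within $\lambda\delta_k$ of $S\cup X_k$.
- **(P3)** An insertion in phase $k$ costs at most $4\lambda\delta_k$.

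For (P3), consider an edge at the nearest node.

**The edge forest:** When a point is inserted into an edge, we say that the edge is *split*, and we call the two new edges its *children*. The edges of all intermediate tours form a forest. Its roots are the edges of $T_S$ and its leaves are the edges of $T$. For a non-root edge $g$, let $c(g)$ be the cost of the insertion that created it. Then
$$\sum_g c(g)\le 2\,l(T).\tag{1}$$

We regard an edge $f$ as a vector of length $|f|$, and write $\angle(f,g)\in[0,\pi]$ for the angle between two vectors. The *turning angle* of a path $a,x,b$ is $\angle(x-a,\,b-x)$.

**Lemma 3.1** *(a) Let $\tau$ be the turning angle of $a,x,b$, and let $m=\min\{|ax|,|xb|\}>0$. Then $m\tau^2/10\le ex(x;a,b)\le m\tau^2/2$.*

*(b) Let $g$ be a descendant of an edge $f$ of positive length. Let $c$ be the total cost of the splits that lead from $f$ to $g$. Then $|g|\,\angle(f,g)^2\le5c$.*

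**Proof** We use $\varphi^2/5\le1-\cos\varphi\le\varphi^2/2$ for $\varphi\in[0,\pi]$.

(a) Let $M=\max\{|ax|,|xb|\}$. By the law of cosines, the excess equals $2mM(1-\cos\tau)/(m+M+|ab|)$. The denominator is at most $4M$, which gives the lower bound. Projecting onto the longer side gives $|ab|\ge M+m\cos\tau$, and hence the upper bound.

(b) These splits turn $f$ into a path of length $|f|+c$ that contains $g$. Projecting the path onto $f$ gives $\sum_e|e|(1-\cos\angle(f,e))=c$, where $e$ runs over its edges. □

Next we measure how far the neighborhood of a node is from a one-dimensional picture. Let $\Lambda\ge1$ be a parameter, to be chosen last, and put $\rho_k=\Lambda\delta_k$. For $v\in X_k$ we define three numbers.

**Width:** Let $w_k(v)$ be the least $w$ such that all points of $V$ within distance $2\rho_k$ of $v$ lie within $w\delta_k$ of one line. Fix such a line $\ell_k(v)$.

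**Drift:** Let $H_k(v)$ be the total cost of the insertions of phase $k$ into edges incident to $v$. Put $h_k(v)=\sqrt{H_k(v)/\rho_k}$.

**Tilt:** Call $v$ a *source* of phase $k$ if $v\in X_{k-1}$, or if $v$ is inserted in phase $k$ and both of its new edges have length at least $\rho_k$. The *initial edges* of a source are its two edges in $T_{k-1}$ in the first case, and its two new edges in the second. Let $\alpha_k(v)$ be the larger of the sines of the angles between the initial edges and $\ell_k(v)$. If $v$ is not a source, put $\alpha_k(v)=0$.

The *defect* of $v$ in phase $k$ is $\Delta_k(v)=\max\{w_k(v),h_k(v),\alpha_k(v)\}$. The *total defect* is
$$D=\sum_k\delta_k\sum_{v\in X_k}\Delta_k(v)^2 .$$

The widths are controlled by the analyst's traveling salesman theorem. It is due to Jones [9] in the plane and to Okikiolu [10] in $\mathbb R^d$. The dimension-free version is due to Schul [12], with the proof completed by Badger and McCurdy. We use the form in [2, Theorem 1.3].

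**Theorem 3.2 (Jones, Okikiolu, Schul, Badger–McCurdy)** *Let $E$ be a subset of a rectifiable curve $\Gamma$ in a Hilbert space. Let $\cdots\subseteq Y_k\subseteq Y_{k+1}\subseteq\cdots$ be subsets of $E$ such that distinct points of $Y_k$ are at distance at least $2^{-k}$. For a ball $Q$ meeting $E$, put*
$$\beta(Q)=\inf_{\text{lines }\ell}\ \sup_{p\in E\cap Q}\frac{\operatorname{dist}(p,\ell)}{\operatorname{diam}Q}.$$
*Let $A>1$, and let $Q$ run over the closed balls $B(y,A2^{-k})$ with $k\in\mathbb Z$ and $y\in Y_k$. Then $\sum_Q\beta(Q)^2\operatorname{diam}Q\le C_A\cdot\operatorname{length}(\Gamma)$, where $C_A$ depends only on $A$.*

Apply this with $E=V$, $Y_k=X_k$, $A=2\Lambda$, and the polygon $TSP(V)$ as $\Gamma$. We obtain
$$\sum_k\delta_k\sum_{v\in X_k}w_k(v)^2\le C'(\Lambda)\,OPT,\tag{2}$$
where $C'(\Lambda)$ depends only on $\Lambda$. This is the only external result used in the proof of Theorem 2.1.

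## 4 Long edges

In this section we bound the total defect. The main task is to bound the tilt of a long initial edge. Its far end lies outside the ball in which the width is measured, so the width says nothing about it directly. We therefore follow the edge into the future, until it has been cut into short pieces near $v$.

**Proposition 4.1** *There are an absolute constant $C_0$ and a constant $C''(\Lambda)$, depending only on $\Lambda$, such that*
$$D\le C''(\Lambda)\,OPT+\frac{C_0}{\Lambda}\,l(T).$$

**Proof** The widths are covered by (2). Each insertion contributes to the drift of at most two nodes, so
$$\sum_k\delta_k\sum_{v\in X_k}h_k(v)^2\le2\,l(T)/\Lambda .$$
It remains to bound the tilts. We treat the initial edge that leaves each source. The entering edge is treated in the same way after reversing all tours.

Let $v$ be a source of phase $k$, and let $f_0$ be its leaving initial edge. Let $\alpha$ be the sine of the angle between $f_0$ and $\ell_k(v)$. If $|f_0|<\rho_k$, then both ends of $f_0$ are within $w_k(v)\delta_k$ of $\ell_k(v)$. Since $|f_0|>\delta_k$ by (P1), we get $\alpha\le2w_k(v)$. These sources are covered by (2). From now on, assume $|f_0|\ge\rho_k$.

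**Branches.** We define a downward path $f_0,f_1,\dots$ in the edge forest, called the *branch* of $(k,v)$. Along the way we *collect* some short edges. Suppose that $f_i$ has been defined. If it is an edge of $T$, we stop and call the branch *unfinished*. Otherwise let $g$ and $g'$ be its children, in tour order.

1. If $|g|\ge\rho_k$, put $f_{i+1}=g$.
2. If $|g|<\rho_k$, collect $g$. Stop if the total length collected is now at least $\rho_k$.
3. If $g$ was collected and we have not stopped, look at $g'$. If $|g'|\ge\rho_k$, put $f_{i+1}=g'$. Otherwise collect $g'$ and stop.

A branch that stops by rule 2 or 3 is *finished*. Every $f_i$ has length at least $\rho_k$. The collected edges form a path starting at $v$. For a finished branch, the length of this path lies in $[\rho_k,2\rho_k)$. In the case of rule 3, the lower bound holds because $|g|+|g'|\ge|f_i|$.

*For fixed $k$, the branches of different sources are disjoint.* Indeed, if two downward paths in a forest meet, one contains the first edge of the other. Suppose the branch of $(k,v)$ contains an edge whose tail is another source $v'$ of phase $k$. The tail changes only by rule 3. So $v'$ was inserted after the start of phase $k$, with an entering edge shorter than $\rho_k$. Such a point is not a source of phase $k$, a contradiction.

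The parent of a collected edge lies on the branch. Hence, for fixed $k$, the sets of collected edges are disjoint too.

**Unfinished branches.** Here we use $\alpha\le1$. An edge $f$ of $T$ ends at most one branch for each $k$, and only when $\delta_k\le|f|/\Lambda$. So the sum of $\delta_k\alpha^2$ over the unfinished branches is at most $2\,l(T)/\Lambda$.

**Finished branches.** Put $\Phi=\max_i\angle(f_0,f_i)$ and $u_0=f_0/|f_0|$. Let the collected path have length $L$ and end at $z$. By Lemma 3.1(b), each collected edge $g$ satisfies $\angle(f_0,g)\le\Phi+\sqrt{5c(g)/|g|}$. Summing over the collected edges gives
$$\|z-v-Lu_0\|\le\sum_g|g|\,\angle(f_0,g)\le L\Phi+\sum_g\sqrt{5c(g)|g|}.$$
Both $v$ and $z$ are within $w_k(v)\delta_k$ of $\ell_k(v)$. Take components orthogonal to $\ell_k(v)$ and divide by $L\ge\rho_k$. This yields
$$\alpha\le2w_k(v)+\Phi+\Psi_1+\Psi_2.\tag{3}$$
Here $\Psi_1$ is the sum of $\sqrt{5c(g)|g|}/\rho_k$ over the collected edges created in phase $k$, and $\Psi_2$ is the same sum over those created later. We bound the last three terms in turn. Unlabeled sums below run over all finished branches.

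*The term $\Phi$.* For $i\ge1$, let $j(i)\ge0$ be the largest integer $j$ such that $|f_0|,\dots,|f_i|$ are all at least $2^j\rho_k$. The sequence $j(i)$ is nonincreasing. Let $c_j$ be the sum of $c(f_i)$ over the indices with $j(i)=j$. Apply Lemma 3.1(b) to each run of indices with a common value of $j(i)$, or to an initial part of such a run. We get
$$\Phi\le\sum_{j\ge0}\sqrt{5c_j/(2^j\rho_k)} .$$
Since $\sum_{j\ge0}2^{-j/2}<4$, the Cauchy–Schwarz inequality gives
$$\delta_k\Phi^2\le\frac{20}{\Lambda}\sum_{i\ge1}2^{-j(i)/2}c(f_i).$$

An edge $g$ occurs on the right for at most one branch of each phase. Suppose it occurs for phases $k<k'$. The first edges of both branches are ancestors of $g$, and the first edge for $k'$ is present in the tour no earlier than the first edge for $k$. So it equals, or descends from, the first edge for $k$. Since also $\rho_{k'}\le\rho_k/2$, the exponent $j$ of $g$ is strictly larger for $k'$ than for $k$. Hence the weights $2^{-j/2}$ received by $g$ add up to less than 4. By (1),
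$$\sum\delta_k\Phi^2\le160\,l(T)/\Lambda .$$

*The term $\Psi_1$.* The collected length is less than $2\rho_k$. By the Cauchy–Schwarz inequality, $\delta_k\Psi_1^2\le(10/\Lambda)\sum_gc(g)$, where $g$ runs over the edges occurring in $\Psi_1$. Each edge occurs in this way for at most one branch. Therefore
$$\sum\delta_k\Psi_1^2\le20\,l(T)/\Lambda .$$

*The term $\Psi_2$.* An edge may occur here for many phases, so we use an orthogonality argument. Consider vectors indexed by the non-root edges. Let $\gamma$ have entries $\sqrt{c(g)}$. Let $\xi_{k,v}$ have entry $\sqrt{|g|/\rho_k}$ at each edge $g$ occurring in $\Psi_2$ for $(k,v)$, and zero elsewhere. Then
$$\delta_k\Psi_2^2=\frac5\Lambda\langle\xi_{k,v},\gamma\rangle^2 .$$
Vectors of the same phase have disjoint supports. For $k\le k'$, the common edges of two supports have total length less than $2\rho_{k'}$, so
$$0\le\langle\xi_{k,v},\xi_{k',v'}\rangle\le2\cdot2^{-(k'-k)/2}.$$

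Suppose that $k<k'$ and this product is nonzero. A common edge $g$ is created after phase $k'$, so it has a proper ancestor $e$ in $T_{k'}$. Both branches contain the parent of $g$, and both start at edges present by the end of phase $k'$. So both contain $e$. A branch contains at most one edge of $T_{k'}$, and branches of the same phase are disjoint. Hence each vector $\xi_{k,v}$ has a nonzero product with at most one vector of any given phase.

The row sums of the Gram matrix of these vectors are therefore at most $2\sum_{j\in\mathbb Z}2^{-|j|/2}<12$. So is its largest eigenvalue (this is Schur's test). It follows that $\sum\langle\xi_{k,v},\gamma\rangle^2\le12\|\gamma\|^2$. By (1),
$$\sum\delta_k\Psi_2^2\le120\,l(T)/\Lambda .$$

Now square (3), multiply by $\delta_k$, and sum. The three bounds and (2) give the proposition. □

## 5 Flat case

Let $J$ be the least positive integer with
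$$2^J\ge2(1+20\lambda J),\tag{4}$$
and assume $\Lambda\ge\lambda2^J$. In this section and the next, the constants in $O(\cdot)$ depend **only on $\lambda$**. It is essential that they do not depend on $\Lambda$.

A node of a tour is *straight* if its turning angle is less than $\pi/2$, and *bent* otherwise.

**Blocks and cells:** For a multiple $k$ of $J$, *block $k$* consists of the phases $k+1,\dots,k+J$. It transforms $T_k$ into $T_{k+J}$. Assign each point inserted in the block to a nearest point of $S\cup X_k$. For $y\in X_k$, the *cell* $Z(y)$ consists of $y$ and the points assigned to it. By (P2), it lies within $\lambda\delta_k$ of $y$. The defect $E(y)\ge0$ of the cell is given by
$$E(y)^2=\sum_{j=k+1}^{k+J}\ \sum_{v\in Z(y)\cap X_j}\Delta_j(v)^2 .$$

A nearly collinear cell may have about $2^J$ points. The next proposition shows that the number of bent points among them is only linear in $J$.

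**Proposition 5.1** *There is $\eta>0$, depending only on $\lambda$, such that every cell with $E(y)\le\eta$ has $O(1)$ points and satisfies the following.*

*(a) If $y$ is straight in $T_k$, then all points of the cell are straight in $T_{k+J}$, and the insertions of the points of $Z(y)\setminus\{y\}$ cost $O(E(y)^2\delta_k)$ in total.*

*(b) In any case, at most $1+20\lambda J$ points of the cell are bent in $T_{k+J}$.*

**Proof** Write $E=E(y)$, $Z=Z(y)$, $\delta=\delta_k$ and $\delta_*=\delta_{k+J}$. Note that $\delta/\delta_*=O(1)$. We take $\eta$ small enough for each of the finitely many requirements below.

Let $\ell=\ell_{k+1}(y)$, let $u$ be a unit vector along $\ell$, and call $t(p)=\langle p-y,u\rangle$ the *coordinate* of $p$. Let $B$ be the ball of radius $2\rho_{k+1}=\Lambda\delta$ about $y$. It contains the ball of radius $3\lambda\delta$ about $y$. It also contains the ball of radius $\rho_j$ about $v$, for every $v\in Z$ and $j>k$.

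All points of $V\cap B$ lie within $E\delta$ of $\ell$. For small $\eta$ this implies:

**(F)** If $p,q\in V\cap B$ and $|pq|>\delta_*$, then $q-p$ is within angle $O(E)$ of $u$ or of $-u$, and $|t(p)-t(q)|\ge|pq|/2$.

By (P1) and (F), only $O(1)$ points of $X_{k+J}$ lie within $3\lambda\delta$ of $y$. In particular $|Z|=O(1)$, and the points of $Z$ have distinct coordinates.

**Claim 1.** *If $b\in(S\cup X_{k+J})\cap B$ has its coordinate strictly between those of two points of $Z$, then $b\in Z$.*

By symmetry, assume $t(b)\ge0$, and take $z\in Z$ with $t(z)>t(b)$. By (P1) and (F), $t(z)-t(b)\ge\delta_*/2$. Let $p=\sigma y+(1-\sigma)z$ be the point of the segment $yz$ with $t(p)=t(b)$. Then $\sigma\ge\delta_*/(2\lambda\delta)$ and $|pb|\le2E\delta$.

The Voronoi region of $y$ with respect to $S\cup X_k$ is convex. It contains $z$ and the ball of radius $\delta/2$ about $y$. So it contains the ball of radius $\sigma\delta/2\ge\delta_*/(4\lambda)$ about $p$. For small $\eta$, the point $b$ is therefore interior to the region. Thus $y$ is its unique nearest point in $S\cup X_k$, and $b\in Z$. This proves Claim 1.

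Let $s\in\{u,-u\}$. We say that a node $v$ *sees $s$ with error $\theta$* if it has a tour neighbor $b$ with $\angle(b-v,s)\le\theta$. The corresponding edge $vb$, in either orientation, is a *witness*.

**Claim 2.** *There is a constant $\theta_0>0$ with the following property. If $v\in Z$ sees $s$ with error $\theta\in[E,\theta_0]$ at some moment of the block, then it sees $s$ with error $O(\theta)$ at all later moments of the block.*

We maintain a witness $vb$, and change it only when it is split. Suppose it is split by a point $x$ in phase $j$. By (F), there are three cases.

(i) *$|vx|\ge\rho_j$.* The new witness is $vx$. Consider a run of consecutive changes of this kind within phase $j$. Their total cost is at most $H_j(v)$. By Lemma 3.1(b), the whole run turns the witness by at most $\sqrt5\,h_j(v)\le3E$.

(ii) *$|vx|<\rho_j$, and $x-v$ is within $O(E)$ of $s$.* The new witness is $vx$, with error $O(E)$.

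(iii) *$|vx|<\rho_j$, and $x-v$ is within $O(E)$ of $-s$.* Let $\theta'$ be the current error, and let $vb'$ be the other tour edge at $v$. Let $\tau$ and $\tau'$ be the turning angles of the paths $x,v,b$ and $x,v,b'$. Then $\tau\le\theta'+O(E)$.

As long as $\tau\le\pi/2$, we have $|xb|\ge|vb|$. Hence $|vx|\le c(x)\le2\lambda\delta$ by (P3). For every point $q$,
$$ex(x;v,q)+ex(v;x,q)=2|vx| .$$
The algorithm chose the edge $vb$ when $vb'$ was available, so $ex(v;x,b')\le ex(v;x,b)$. Lemma 3.1(a) now gives $\delta_*\tau'^2/10\le\lambda\delta\tau^2$, that is, $\tau'=O(\tau)$. We take $vb'$ as the new witness. Its error is $O(\theta'+E)$.

In case (iii) the point $x$ lies within $3\lambda\delta$ of $y$, so this case occurs $O(1)$ times. Each stretch of changes of kind (i) consists of at most $J$ runs. By induction on the changes, the error stays $O(\theta)$. For small $\theta_0$, the condition $\tau\le\pi/2$ then holds throughout. This proves Claim 2.

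**Claim 3.** *Just after its insertion, each $x\in Z\setminus\{y\}$ sees $u$ or $-u$ with error $O(E)$.*

Let $x$ be inserted in phase $j$. If one of its new edges is shorter than $\rho_j$, apply (F) to that edge. Otherwise $x$ is a source of phase $j$, so its new edges make angles $O(E)$ with $\ell_j(x)$.

We have $\delta_j<|xy|\le\lambda\delta\le\rho_j$. So $x$ and $y$ are both within $E\delta_j$ of $\ell_j(x)$, and this line makes an angle $O(E)$ with the segment $xy$. By (F), the segment makes an angle $O(E)$ with $\ell$. This proves Claim 3.

At any moment, the coordinates of the points of $Z$ already on the tour divide the real line into open intervals. We call them *gaps*. Two gaps are unbounded. A point $x\in Z$ *falls into* the gap that contains $t(x)$ just before its insertion.

**Claim 4.** *There is a constant $\theta_1>0$ with the following property. Let $x\in Z$ fall into a gap with an endpoint $t(a)$, where $a\in Z$. Let $s\in\{u,-u\}$ point from $a$ into the gap. Suppose that, just before the insertion, $a$ sees $s$ with error $\theta\in[E,\theta_1]$. Then $c(x)=O(\theta^2\delta)$, and just after its insertion $x$ sees both $u$ and $-u$ with error $O(\theta)$.*

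Let $ab$ be the witness. By (F), $\angle(x-a,b-a)=O(\theta)$. So the projection $x'$ of $x$ onto the line $ab$ lies on the ray from $a$ through $b$, and $|xx'|=O(\theta\delta)$. For small $\theta_1$ we have $|xx'|<\delta_*/2$.

Suppose that $b$ lies on the segment $ax'$. Then $|ab|\le|ax|\le2\lambda\delta$, so $b\in B$. Moreover,
$$\langle b-a,s\rangle>0\quad\text{and}\quad\langle x-b,s\rangle\ge-|xx'|>-\delta_*/2 .$$
By (P1) and (F), $|\langle x-b,s\rangle|\ge\delta_*/2$, so $\langle x-b,s\rangle>0$. Thus $t(b)$ lies strictly between $t(a)$ and $t(x)$. By Claim 1, $b\in Z$. But $b$ is on the tour and $t(b)$ lies inside a gap, a contradiction.

Hence $x'$ lies on the segment $ab$. Since $|ax|$ and $|xb|$ exceed $\delta_*$,
$$c(x)\le(|ax|-|ax'|)+(|xb|-|x'b|)\le2|xx'|^2/\delta_*=O(\theta^2\delta).$$
Whichever edge the algorithm splits, Lemma 3.1(a) shows that the turning angle at $x$ is $O(\theta)$. By Claim 3, one edge at $x$ points within $O(E)$ of $u$ or $-u$. The other then points within $O(\theta)$ of the opposite direction. This proves Claim 4.

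**Marking the gaps.** We mark each gap as *covered* or *exposed*. At the start of the block there are two gaps. We mark both covered if $y$ is straight, and both exposed if $y$ is bent.

When $x$ falls into a covered gap, both parts are marked covered. When $x$ falls into an exposed gap, the part lying in a direction supplied by Claim 3 is marked covered, and the other part exposed. So there are never more than two exposed gaps, and there are none if $y$ is straight.

We show that every covered gap has an endpoint that sees the direction into the gap with error $O(E)$. The node $y$ is a source of phase $k+1$, so its edges in $T_k$ make angles $O(E)$ with $\ell$. If $y$ is straight, it therefore sees both directions with error $O(E)$.

Every later covered gap has the point that created it as an endpoint. That point sees the required direction at its insertion, by Claim 3 or Claim 4, and keeps seeing it by Claim 2. Each insertion of a point of $Z$ multiplies the bound on the errors by at most a constant. As $|Z|=O(1)$, all errors are $O(E)$. For small $\eta$ they stay below $\theta_0$ and $\theta_1$, so the induction goes through.

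Consequently, a point that falls into a covered gap costs $O(E^2\delta)$, and in $T_{k+J}$ it sees both directions with error $O(E)$. For small $\eta$ it is straight in $T_{k+J}$. Likewise, if $y$ is straight in $T_k$, it is straight in $T_{k+J}$. This proves (a).

For (b), we count the points that fall into exposed gaps during a phase $j$ of the block. Their coordinates lie in the at most two gaps that are exposed at the start of the phase. Fix such a gap $G$. Let $W$ be the set of points of $Z$ inserted in phase $j$ with coordinates in $G$. If $W$ is nonempty, let $t_-$ and $t_+$ be its least and greatest coordinates.

By (P2), each $x\in W$ is within $2\lambda\delta_j$ of some $p\in S\cup X_{j-1}$, and $p\in B$. If $t_-<t(p)<t_+$, then $p\in Z$ by Claim 1. This is impossible, because $G$ is a gap at the start of phase $j$. So $t(x)$ lies in $[t_-,t_-+2\lambda\delta_j]$ or in $[t_+-2\lambda\delta_j,t_+]$.

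By (P1) and (F), the coordinates of the points of $W$ differ by at least $\delta_j/2$. Hence $|W|\le2(4\lambda+1)\le10\lambda$. Over two gaps and $J$ phases, at most $20\lambda J$ points fall into exposed gaps. Only these points and $y$ can be bent in $T_{k+J}$. □

## 6 General case

We now sum over all cells and blocks.

**Proposition 6.1** *There is a constant $C_1$, depending only on $\lambda$, such that for every $\Lambda\ge\lambda2^J$,*
$$l(T)-l(T_S)\le C_1(D+OPT).$$

**Proof** Throughout the proof, $k$ runs over the multiples of $J$. Let $N_k$ be the number of points of $X_k$ that are bent in $T_k$. Let $M_k$ be the number of points of block $k$ that are assigned to points of $S$. Put $F_k=\sum_{y\in X_k}E(y)^2$. The cells of a block are disjoint, so
$$\sum_k\delta_kF_k\le2^JD .\tag{5}$$

**Points assigned to $S$.** Such a point $x$ satisfies $\delta_{k+J}<\operatorname{dist}(x,S)\le\lambda\delta_k$. For fixed $k$, the open balls of radius $\delta_{k+J}/2$ about these points are disjoint and avoid $S$. So the polygon $TSP(V)$ has length at least $\delta_{k+J}/2$ inside each of them.

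Every point of such a ball is at distance between $\delta_{k+J}/2$ and $2\lambda\delta_k$ from $S$. Hence a point of the space lies in these balls for only $O(1)$ values of $k$. It follows that
$$\sum_k\delta_kM_k=O(OPT).\tag{6}$$

**Cells with $E(y)>\eta$.** We show that such a cell has $O(E(y)^2)$ points. If all its points $v$ have $w_{k+J}(v)>1/4$, it has at most $16E(y)^2$ points.

Otherwise, take $v$ in the cell with $w_{k+J}(v)\le1/4$. The cell lies within $2\lambda\delta_k\le2\rho_{k+J}$ of $v$, and hence within $\delta_{k+J}/4$ of a line. By (P1), the projections of its points onto this line are at least $\delta_{k+J}/2$ apart. So it has $O(1)$ points, and this is $O(E(y)^2)$ because $E(y)>\eta$.

**Summation.** The set $X_{k+J}$ consists of the cells and of the $M_k$ points assigned to $S$. By (P3), each insertion of block $k$ costs at most $2\lambda\delta_k$. Proposition 5.1 and the count above give
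$$N_{k+J}\le(1+20\lambda J)N_k+O(F_k+M_k),\tag{7}$$
$$l(T_{k+J})-l(T_k)=O\big(\delta_k(N_k+F_k+M_k)\big).\tag{8}$$
Multiply (7) by $\delta_{k+J}=2^{-J}\delta_k$ and use (4):
$$\delta_{k+J}N_{k+J}\le\tfrac12\,\delta_kN_k+O\big(\delta_k(F_k+M_k)\big).$$
The series $\sum_k\delta_kN_k$ converges, since $N_k\le n$ always and $N_k=0$ for all sufficiently small $k$. Summing over $k$ and using (5) and (6), we obtain $\sum_k\delta_kN_k=O(D+OPT)$. Summing (8) completes the proof. □

**Proof of Theorem 2.1** Since $C_0$ and $C_1$ do not depend on $\Lambda$, we can choose $\Lambda\ge\lambda2^J$ with $C_0C_1/\Lambda\le\epsilon/(1+\epsilon)$. This choice depends only on $\lambda$ and $\epsilon$. By Propositions 4.1 and 6.1,
$$l(T)\le l(T_S)+C_1\big(1+C''(\Lambda)\big)\,OPT+\frac{\epsilon}{1+\epsilon}\,l(T).$$
Move the last term to the left and multiply by $1+\epsilon$. □

## 7 Concluding remarks

The proof uses the choice of a cheapest edge only in (P3), in case (iii) of Claim 2, and in Claim 4. Let $r$ be the distance from the new point to the node set. In each of these places, the chosen edge is compared with an edge that has an endpoint within $\lambda2^{J+1}r$ of the new point. So Theorem 2.1 remains true if only such edges are examined. For $|S|=1$ and fixed $\lambda$ and $d$, there are boundedly many of them at each step, which is useful for large instances.

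Our constant is far above the planar lower bound of 2.43 in [7], and a bound of realistic size would be valuable. The proof relies on the inner product, through Lemma 3.1 and Theorem 3.2, and we claim nothing for other metrics. The $L_1$ and $L_\infty$ distances in the plane, which arise in drilling applications, are natural next cases.
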